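\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rk}[thm]{Remark}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\I}[1]{\mathbf{1}_{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\Prob}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\hs}[1]{\left\Vert #1 \right\Vert_{HS}}

\title[A short proof of Polaczyk's concentration theorem]
{A short proof of Polaczyk's concentration theorem for random matrices with dependent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
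\subjclass[2010]{60B20}
\keywords{random matrices, empirical spectral distribution, Efron--Stein inequality}

\begin{document}

\begin{abstract}
Let $X_n$ be $n\times n$ Hermitian random matrices that satisfy a
Lindeberg-type condition and consist of independent blocks of at most
$d_n=o(n^2)$ entries. Polaczyk showed that the distance between the empirical
spectral distribution of $X_n/\sqrt n$ and its mean tends to zero in
probability, in every metric that induces weak convergence.

We give a short elementary proof of this theorem. Its hypotheses force the
largest Hilbert--Schmidt norm of a block to be $o(n)$ in probability, and this
reduces the problem to one variance estimate for the trace norm. The proof needs
no truncation of the entries, no eigenvalue perturbation inequality and no form
of Talagrand's inequality.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

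\section{Introduction}

We write $M_n$ for the complex $n\times n$ matrices, $M_n^{sa}$ for the
Hermitian ones and $\mathcal U_n$ for the unitary ones. We regard $M_n$ as a
real Euclidean space with inner product $\langle A,B\rangle=\re\tr AB^*$, whose
norm is the Hilbert--Schmidt norm $\hs{\cdot}$. The empirical spectral
distribution (ESD) of a matrix $X\in M_n^{sa}$ with eigenvalues
$\lambda_1,\ldots,\lambda_n$ is
\[
 L_n^X:=\frac1n\sum_{i=1}^n\delta_{\lambda_i}.
\]
When $X$ is random, $\E L_n^X$ denotes the probability measure
$B\mapsto\E[L_n^X(B)]$.

Limit theorems for the ESD go back to Wigner \cite{Wig}; see \cite{AGZ} for an
account. They are often proved by finding the limit of $\E L_n^X$ and showing
separately that $L_n^X$ is close to $\E L_n^X$. Guionnet and Zeitouni \cite{GZ}
treated the second task by concentration of measure, and various kinds of
dependence between the entries were later allowed in \cite{GL,Del,KZ,Pol}.
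This note gives a simpler proof of the main theorem of Polaczyk \cite{Pol}, with
its original hypotheses and conclusion.

Section~\ref{S:Main} states that theorem and the two results from which we
derive it. Section~\ref{S:Examples} records some by-products, which the proof
does not use. Section~\ref{S:Aux} proves three standard lemmas, and
Section~\ref{S:Proofs} contains the main argument.

\section{Main results}\label{S:Main}

Let $[n]=\{1,\ldots,n\}$. For $A\in M_n$ and $P\subset[n]^2$, let $A_P$ be the
matrix that agrees with $A$ on $P$ and vanishes elsewhere. The classes
$\mathcal S(s)$ and $\mathcal L$ below are those of \cite{Pol}.

\begin{defn}
A nonrandom partition $\Pi=\{P_1,\ldots,P_k\}$ of $[n]^2$ is \emph{admissible}
for a random matrix $X\in M_n$ if the \emph{blocks} $X_{P_1},\ldots,X_{P_k}$ are
independent. We write $X\in\mathcal S(s)$ if $X$ has an admissible partition with
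$\max_r\abs{P_r}\le s$.
\end{defn}

\begin{defn}
For random matrices $X_n\in M_n$ put
\[
 T_n(M):=\frac1{n^2}\sum_{i,j=1}^n|(X_n)_{ij}|^2\,\I{\{|(X_n)_{ij}|>M\}}.
\]
We write $(X_n)\in\mathcal L$ if
$\lim_{M\to\infty}\limsup_{n\to\infty}\Prob{T_n(M)>\varepsilon}=0$ for every
$\varepsilon>0$.
\end{defn}

For a sequence $X_n\in M_n^{sa}$ we abbreviate $L_n:=L_n^{X_n/\sqrt n}$. The
symbols $\Rightarrow$ and $\to_\p$ stand for weak convergence and convergence
in probability.

Kemp and Zimmermann \cite{KZ} used log-Sobolev inequalities to prove that $L_n$
concentrates when the entries are uniformly square integrable and the blocks
have size $o(\log n)$. Polaczyk reached the size $o(n^2)$, which he also showed
to be optimal.

\begin{thm}[{\cite[Theorem 2.5]{Pol}}]\label{T:main}
Suppose that the random matrices $X_n\in M_n^{sa}$ satisfy $(X_n)\in\mathcal L$
and $X_n\in\mathcal S(d_n)$, where $d_n=o(n^2)$. Then
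\[
 d(L_n,\E L_n)\to_\p0
\]
for every metric $d$ that induces weak convergence of probability measures on
$\R$. In particular, $\E L_n\Rightarrow\mu$ implies $d(L_n,\mu)\to_\p0$.
\end{thm}

The only earlier proof known to us is the one in \cite{Pol}, which follows the
scheme of \cite{GZ}. It truncates the entries and approximates a Lipschitz test
function by a sum of convex and concave ones. Klein's lemma and the
Hoffman--Wielandt inequality then allow the use of Talagrand's inequality, in
the version for vector-valued coordinates from \cite{Mec}. Finally, medians are
replaced by means and the truncation is removed by a perturbation estimate.

Our proof measures a block by its norm instead of its number of entries. Put
\[
 \rho(X,\Pi):=\frac1n\max_{P\in\Pi}\hs{X_P}.
\]
Under the hypotheses of Theorem~\ref{T:main} there may well be large entries,
but with high probability there is no block of norm comparable to $n$.
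Conditioning on this event keeps the blocks independent, so the matrix never has
to be compared with a perturbed one. The only test functions we need are the
\emph{ramps}
\begin{equation}\label{eq:ramp}
 h_{a,b}(x):=\frac12+\frac{|x-b|-|x-a|}{2(b-a)},\qquad a<b,
\end{equation}
which satisfy $\I{(-\infty,a]}\le h_{a,b}\le\I{(-\infty,b]}$. They are convenient
because the integral of $|x-a|$ against an ESD is a normalized trace norm, and
hence an explicit maximum of affine functions of the matrix.

\begin{prop}\label{P:var}
Let $\Pi$ be admissible for a random matrix $X\in M_n^{sa}$. Then, for all $a<b$
and $\varepsilon>0$,
\[
 \Var\int h_{a,b}\,dL_n^{X/\sqrt n}
 \le\frac{4\varepsilon^2}{(b-a)^2}+\Prob{\rho(X,\Pi)>\varepsilon}.
\]
\end{prop}

This estimate leads to the following statement, which contains
Theorem~\ref{T:main}.

\begin{thm}\label{T:general}
Let $\Pi_n$ be admissible for the random matrices $X_n\in M_n^{sa}$, and suppose
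that
\begin{equation}\label{eq:hyp}
 \rho(X_n,\Pi_n)\to_\p0
 \qquad\text{and}\qquad
 \lim_{R\to\infty}\limsup_{n\to\infty}\Prob{\hs{X_n}^2>Rn^2}=0.
\end{equation}
Then $d(L_n,\E L_n)\to_\p0$ for every metric $d$ that induces weak convergence.
\end{thm}

\begin{rk}\upshape
The individual tools are known. Inserting a maximizer into the Efron--Stein
inequality is the usual way to bound the variance of the largest eigenvalue,
and the convex Poincar\'e inequality is proved similarly; see
\cite[Chapter~3]{BLM} and compare \cite{AKV}. Ramps, written as differences of
convex functions, appear in \cite{GZ} and \cite{Pol}. What we add is the
reduction to $\rho$ by conditioning, and the observation that a variance bound
for the trace norm then suffices.
\end{rk}

\section{Consequences and examples}\label{S:Examples}

\subsection{Bounded entries}
Let $X\in\mathcal S(s)$ be Hermitian with $|X_{ij}|\le K$ for all $i,j$.
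Proposition~\ref{P:var} with $\varepsilon=K\sqrt s/n$ gives
\[
 \Var\int h_{a,b}\,dL_n^{X/\sqrt n}\le\frac{4K^2}{(b-a)^2}\cdot\frac{s}{n^2}.
\]
In this case the method of \cite{GZ,GL,Pol} also gives subgaussian tails. We do
not recover them, and Theorem~\ref{T:main} does not require them.

\subsection{A Lindeberg-type condition at a growing level}
In \cite{Pol}, Theorem~\ref{T:main} is obtained from a variant in which the
level $M$ depends on $n$. This variant, stated there for Lipschitz $f$, also
follows from Proposition~\ref{P:var}.

\begin{cor}[{cf.\ \cite[Theorem 2.12]{Pol}}]\label{C:level}
Let $a_n\to\infty$, and let $X_n\in M_n^{sa}$ satisfy $X_n\in\mathcal S(d_n)$ with
$d_n=O(n^2/a_n^2)$. If $\Prob{T_n(\varepsilon a_n)>\varepsilon}\to0$ for every
$\varepsilon>0$, then $\int f\,dL_n-\E\int f\,dL_n\to_\p0$ for every continuous
$f\colon\R\to\R$ with compact support.
\end{cor}

\subsection{Sparse random graphs}
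Let $A_n$ be the adjacency matrix of a random simple graph on $[n]$ that has
between $n$ and $Cn$ edges, where $C$ is a constant. Suppose that $A_n$ has an
admissible partition in which every block, whatever its size, contains at most
$m_n=o(n)$ ones. For $X_n=\sqrt nA_n$ we have $\rho^2\le m_n/n$ and
$\hs{X_n}^2\le2Cn^2$, so Theorem~\ref{T:general} applies to the ESD of $A_n$.
Theorem~\ref{T:main} does not apply, because $T_n(M)\ge2$ for $n>M^2$.

\section{Auxiliary lemmas, facts and definitions}\label{S:Aux}

The three lemmas of this section are standard. We include their proofs so that
the whole argument is on the page. The first is the dual formula for the trace
norm.

\begin{lemma}\label{L:dual}
If $H\in M_n^{sa}$ has eigenvalues $\lambda_1,\ldots,\lambda_n$, then
$\sum_i|\lambda_i|=\max_{U\in\mathcal U_n}\langle U,H\rangle$.
\end{lemma}

\begin{proof}
In an orthonormal eigenbasis of $H$ we have
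$\langle U,H\rangle=\sum_i\lambda_i\re U_{ii}\le\sum_i|\lambda_i|$. A diagonal
matrix of signs gives equality.
\end{proof}

The second is the Efron--Stein inequality \cite{ES,Ste} in its one-sided form
\cite[Theorem~3.1]{BLM}. The proof is a known swapping argument; compare
\cite{Cha}.

\begin{lemma}\label{L:ES}
Let $\xi=(\xi_1,\ldots,\xi_k)$ have independent coordinates, let $\xi'$ be an
independent copy of $\xi$, and let $Z=G(\xi)$ be real and square integrable. Let
$Z_r$ be obtained from $Z$ by substituting $\xi_r'$ for $\xi_r$. Then
$\Var Z\le\E\sum_r(Z-Z_r)_+^2$.
\end{lemma}

\begin{proof}
Put $Y_r=G(\xi_1',\ldots,\xi_r',\xi_{r+1},\ldots,\xi_k)$. Then $Y_0=Z$ and $Y_k$
is an independent copy of $Z$, so $\Var Z=\sum_r\E[Z(Y_{r-1}-Y_r)]$. Swapping
$\xi_r$ with $\xi_r'$ preserves the joint law, and exchanges $Z$ with $Z_r$ and
$Y_{r-1}$ with $Y_r$. Hence the $r$-th term equals
$\frac12\E[(Z-Z_r)(Y_{r-1}-Y_r)]$. The two factors have the same symmetric law,
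so by Cauchy--Schwarz this is at most $\frac12\E(Z-Z_r)^2=\E(Z-Z_r)_+^2$.
\end{proof}

The third lets us pass from ramps to an arbitrary metric. List the ramps with
rational $a<b$ as $h_1,h_2,\ldots$, and for probability measures $\mu,\nu$ on
$\R$ put
\[
 D(\mu,\nu):=\sum_{j\ge1}2^{-j}\abs{\int h_j\,d\mu-\int h_j\,d\nu}.
\]

\begin{lemma}\label{L:metric}
Let $d$ be a metric that induces weak convergence, and let $R,t>0$. There is
$\delta>0$ such that $d(\mu,\nu)\le t$ whenever $\int x^2\,d\mu\le R$ and
$D(\mu,\nu)\le\delta$.
\end{lemma}

\begin{proof}
Otherwise there are $\mu_l,\nu_l$ with $\int x^2\,d\mu_l\le R$,
$D(\mu_l,\nu_l)\to0$ and $d(\mu_l,\nu_l)>t$. The sequence $(\mu_l)$ is tight, so
after passing to a subsequence it converges weakly to a probability measure
$\mu$. Then $\int h_j\,d\nu_l\to\int h_j\,d\mu$ for all $j$. Since
$\I{(-\infty,a]}\le h_{a,b}\le\I{(-\infty,b]}$, the distribution functions of
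$\nu_l$ converge to that of $\mu$ at its continuity points. Thus
$\nu_l\Rightarrow\mu$ as well, and $d(\mu_l,\nu_l)\to0$, a contradiction.
\end{proof}

\section{Proofs}\label{S:Proofs}

\subsection*{Proof of Proposition \ref{P:var}}

\begin{proof}
Write $\Pi=\{P_1,\ldots,P_k\}$, $L=L_n^{X/\sqrt n}$ and $W=\int h_{a,b}\,dL$.

Assume first that $\rho(X,\Pi)\le\varepsilon$ almost surely. For any $A\in M_n$,
Hermitian or not, put
\[
 F(A):=\frac1n\max_{U\in\mathcal U_n}\Big\langle U,\frac{A}{\sqrt n}-aI\Big\rangle .
\]
The variable $Z:=F(X)$ is bounded, and by Lemma~\ref{L:dual} it equals
$\int|x-a|\,dL$. Let $X'$ be an independent copy of $X$ and let
$Z_r:=F(X-X_{P_r}+X'_{P_r})$. Fix a realization, and choose $U$ attaining the
maximum in $F(X)$. This same $U$ is a candidate in the maximum that defines each
$Z_r$, so
\[
 Z-Z_r\le\frac{\langle U,X_{P_r}-X'_{P_r}\rangle}{n^{3/2}}
 =\frac{\langle U_{P_r},X_{P_r}-X'_{P_r}\rangle}{n^{3/2}}
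 \le\frac{2\varepsilon}{\sqrt n}\hs{U_{P_r}}.
\]
Since $\sum_r\hs{U_{P_r}}^2=\hs{U}^2=n$, we get
$\sum_r(Z-Z_r)_+^2\le4\varepsilon^2$ almost surely. By Lemma~\ref{L:ES} with
$\xi_r=X_{P_r}$, the standard deviation of $\int|x-a|\,dL$ is at most
$2\varepsilon$. The same is true with $b$ in place of $a$. Now \eqref{eq:ramp}
and the triangle inequality in $L^2$ give $\Var W\le4\varepsilon^2/(b-a)^2$.

In general, consider the event
\[
 \Omega:=\{\rho(X,\Pi)\le\varepsilon\}=\bigcap_{r=1}^k\{\hs{X_{P_r}}\le\varepsilon n\}.
\]
As $0\le W\le1$, the claim is trivial if $\p(\Omega)=0$. Otherwise the blocks
remain independent under $\p(\,\cdot\mid\Omega)$, because the $r$-th event in the
intersection depends only on the $r$-th block. The first case therefore applies
to this conditional law. With $c:=\E(W\mid\Omega)\in[0,1]$ we obtain
\[
 \Var W\le\E(W-c)^2\le\Var(W\mid\Omega)+\p(\Omega^c)
 \le\frac{4\varepsilon^2}{(b-a)^2}+\p(\Omega^c).\qedhere
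\]
\end{proof}

\subsection*{Proofs of Theorems \ref{T:main} and \ref{T:general}}

\begin{proof}[Proof of Theorem \ref{T:general}]
Let $n\to\infty$ and then $\varepsilon\to0$ in Proposition~\ref{P:var}. This
shows that $\Var\int h_j\,dL_n\to0$ for every $j$. These variances are at most
$1$, so
\[
 \E D(L_n,\E L_n)\le\sum_{j\ge1}2^{-j}\Big(\Var\int h_j\,dL_n\Big)^{1/2}\longrightarrow0.
\]
Given $R,t>0$, take $\delta$ from Lemma~\ref{L:metric}. Since
$\int x^2\,dL_n=\hs{X_n}^2/n^2$, that lemma and Markov's inequality give
\[
 \Prob{d(L_n,\E L_n)>t}\le\Prob{\hs{X_n}^2>Rn^2}+\frac1\delta\,\E D(L_n,\E L_n).
\]
It remains to let $n\to\infty$ and then $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Let $\Pi_n$ be an admissible partition for $X_n$ into sets of size at most $d_n$.
For any $M>0$, separating the entries of modulus at most $M$ from the rest gives
\begin{equation}\label{eq:split}
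 \rho(X_n,\Pi_n)^2\le\frac{M^2d_n}{n^2}+T_n(M),
 \qquad
 \frac{\hs{X_n}^2}{n^2}\le M^2+T_n(M).
\end{equation}
As $d_n=o(n^2)$, for fixed $M,\varepsilon>0$ and all large $n$ we have
\[
 \Prob{\rho(X_n,\Pi_n)^2>2\varepsilon}\le\Prob{T_n(M)>\varepsilon},
 \qquad
 \Prob{\hs{X_n}^2>(M^2+1)n^2}\le\Prob{T_n(M)>1}.
\]
Let $n\to\infty$ and then $M\to\infty$. Since $(X_n)\in\mathcal L$, both
conditions in \eqref{eq:hyp} hold, and Theorem~\ref{T:general} yields
$d(L_n,\E L_n)\to_\p0$. The last assertion follows from the triangle inequality.
\end{proof}

\subsection*{Proof of Corollary \ref{C:level}}

\begin{proof}
Choose $\Pi_n$ as in the preceding proof, and $C$ such that $d_na_n^2\le Cn^2$
for large $n$. The first inequality in \eqref{eq:split}, with
$M=\varepsilon a_n$, shows that
$\rho(X_n,\Pi_n)^2\le C\varepsilon^2+\varepsilon$ with probability tending to
one. Hence $\rho(X_n,\Pi_n)\to_\p0$, and by Proposition~\ref{P:var} we have
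$\Var\int f\,dL_n\to0$ whenever $f$ is a ramp. This property passes to linear
combinations and to uniform limits. By piecewise linear interpolation, it
therefore holds for every continuous $f$ with compact support.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKV} N.~Alon, M.~Krivelevich and V.~H. Vu.
On the concentration of eigenvalues of random symmetric matrices.
\emph{Israel J. Math.} 131 (2002), 259--267.

\bibitem{AGZ} G.~W. Anderson, A.~Guionnet and O.~Zeitouni.
\emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{Cha} S.~Chatterjee.
A new method of normal approximation.
\emph{Ann. Probab.} 36 (2008), 1584--1610.

\bibitem{Del} B.~Delyon.
Concentration inequalities for the spectral measure of random matrices.
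\emph{Electron. Commun. Probab.} 15 (2010), 549--561.

\bibitem{ES} B.~Efron and C.~Stein.
The jackknife estimate of variance.
\emph{Ann. Statist.} 9 (1981), 586--596.

\bibitem{GZ} A.~Guionnet and O.~Zeitouni.
Concentration of the spectral measure for large matrices.
\emph{Electron. Commun. Probab.} 5 (2000), 119--136.

\bibitem{GL} A.~Guntuboyina and H.~Leeb.
Concentration of the spectral measure of large Wishart matrices with dependent
entries. \emph{Electron. Commun. Probab.} 14 (2009), 334--342.

\bibitem{KZ} T.~Kemp and D.~Zimmermann.
Random matrices with log-range correlations, and log-Sobolev inequalities.
\emph{Ann. Math. Blaise Pascal} 27 (2020), 207--232.

\bibitem{Mec} M.~W. Meckes.
Concentration of norms and eigenvalues of random matrices.
\emph{J. Funct. Anal.} 211 (2004), 508--524.

\bibitem{Pol} B.~Polaczyk.
Concentration of the empirical spectral distribution of random matrices with
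dependent entries. arXiv:1809.05393, 2018.

\bibitem{Ste} J.~M. Steele.
An Efron--Stein inequality for nonsymmetric statistics.
\emph{Ann. Statist.} 14 (1986), 753--758.

\bibitem{Wig} E.~P. Wigner.
Characteristic vectors of bordered matrices with infinite dimensions.
\emph{Ann. of Math.} 62 (1955), 548--564.

\end{thebibliography}

\end{document}
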